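# Bounded-Error and Exact Evaluation of Boolean Functions Over a Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Sample-BFE problem, a strategy must evaluate a given Boolean function correctly on every input, but is charged only for its average cost on a sample of $m$ examples. We ask what happens if the strategy is randomized and may err with probability $1/3$ on each input. We give an $O(\log m)$-approximation whenever the cheapest way to change the function's value can be approximated within a constant. This covers decision trees and CDNF, read-once and linear threshold formulas. For exact evaluation we obtain a factor of $\varepsilon\log m+O(1)$, for each fixed $\varepsilon>0$, whenever cheapest certificates can be approximated within a constant. Assuming a randomized, non-uniform form of FPT $\ne$ W[1], neither problem has a polynomial-time $o(\log m)$-approximation, even for $k$-of-$n$ formulas. All three results are for adaptive strategies and arbitrary costs.

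## 1 Introduction

Suppose we must evaluate a known Boolean function $f$ on an unknown input $x$, paying $c_i$ to test the bit $x_i$, and we want to pay little on average over a given sample. Hellerstein, Kletenik and Lin [12] defined two versions of this task. In *Sample-BFE* the strategy must be correct on all inputs. In *Relaxed Sample-BFE* it need only be correct on the sample, and so it may overfit.

There is another way to prevent overfitting. We can let the strategy use randomness, and require it to be correct with probability $2/3$ on every input. We call this *Bounded-Error Sample-BFE*. Can it be approximated within a factor that depends only on the sample size $m$, and how must that factor grow?

The three problems can have very different optima. Take the majority function with unit costs, and let the sample consist of the all-1's example. The relaxed optimum is 0, and an exact strategy needs more than $n/2$ tests. A bounded-error strategy tests two random variables, outputs 1 if both are 1, and otherwise tests everything. Its cost on the sample is 2.

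They also differ in approximability. Given sets $A_1,\dots,A_p$, consider the decision tree that reads $y_1,y_2,\dots$ until it finds some $y_j=1$ and then outputs $\bigvee_{i\in A_j}x_i$. It outputs 1 if there is no such $j$. When the $y_j$ are prohibitively expensive, exact evaluation on the all-1's example is the hitting set problem. So unless P = NP, Sample-BFE for decision trees has no approximation factor depending only on $m$ [6].

We show that bounded error removes this obstacle. If we can approximately find the cheapest set of bits whose flipping changes $f$, then we get a factor of $O(\log m)$ (Theorem 1). This matches the factor known for the relaxed problem [4], and our strategy, like a relaxed one, never errs on the sample. Strategies that err were studied by Blanc et al. [2], who average both cost and error over the uniform distribution.

We also answer the corresponding question for exact evaluation. The best general bound we know is $O(\log Qm)$, due to Grammel et al. [9] (see also [17]), where $Q$ is the goal value of a submodular utility function for $f$. But $Q$ must be exponential in $n$ for some linear threshold formulas and read-once DNF formulas [5]. We show that if cheapest certificates can be approximated within a constant, as they can for these formulas, then $\varepsilon\log m+O(1)$ is achievable for every fixed $\varepsilon>0$ (Theorem 2).

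Finally, we prove that neither problem has an $o(\log m)$-approximation, even for $k$-of-$n$ formulas, under a form of FPT $\ne$ W[1] (Theorem 3). The best previous lower bound we know for these formulas is $4-\varepsilon$, from min-sum set cover [7]; see [3] for related problems. Our bound uses unequal costs and concerns adaptive strategies. With unit costs, non-adaptive evaluation of $k$-of-$n$ formulas has a constant-factor approximation [12, 8]. Identifying a uniformly random example with binary unit-cost tests has an $O(\log m/\log\log m)$-approximation [15].

## 2 Definitions

Logarithms are base 2. An instance consists of a non-constant function $f:\{0,1\}^n\to\{0,1\}$, positive rational costs $c_i$, and a multiset of $m$ examples. We assume that $f$ can be computed in polynomial time from its representation.

An *exact strategy* is a decision tree computing $f$. A *bounded-error strategy* is a distribution over decision trees that outputs $f(x)$ with probability at least $2/3$ for every $x\in\{0,1\}^n$. No tree tests a variable twice on a path. ADAPT and RAND denote the minimum expected costs of the two kinds of strategy on a uniformly random example from the sample. Our algorithms receive the instance and carry out a strategy on an unknown $x$.

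A set $C$ of variables is a *certificate* for an assignment $z$ if $f(y)=f(z)$ for all $y$ that agree with $z$ on $C$. A *counterfactual* for $z$ is a set of variables whose flipping changes $f(z)$. A *fractional certificate* for $z$ is a vector $u\ge0$ with $\sum_{i\in F}u_i\ge1$ for every counterfactual $F$. Its cost is $\sum_i c_iu_i$.

A class of representations has *$\alpha$-approximable certificates* (respectively, *counterfactuals*) if, given $f$, any $z$, and nonnegative weights on the variables, we can find one of at most $\alpha$ times the minimum weight in polynomial time.

- Both problems are solved exactly by dynamic programming for read-once formulas, and by shortest paths and minimum cuts for $s$-$t$ connectivity.
- For linear threshold formulas both are minimum knapsack problems, so we can take $\alpha=2$.
- For a CDNF formula (a CNF and a DNF for the same function), a cheapest counterfactual satisfies one term or falsifies one clause, and can be found by enumeration. This includes decision trees.

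## 3 Results for general functions

The *state* of an algorithm is the partial assignment $b$ recording its test outcomes. In state $b$, let $z$ be the coordinatewise majority of the examples consistent with $b$. Let $p_i\le1/2$ be the fraction of these examples with $x_i\ne z_i$. The assignment $z$ need not be in the sample. If no example is consistent with $b$, our algorithms test all remaining variables and output $f(x)$.

Both algorithms use the standard device of doubling a budget. They run phases with budgets $T=T_0,2T_0,4T_0,\dots$, where $T_0=\min_i c_i$. Except when we bound the error probability, $x$ is a random example from the sample.

**Lemma 1.** *Let $\mathrm{OPT}$ be the cost paid on $x$ by a fixed exact or bounded-error strategy, using its own coins. Suppose that*

*(a) given the history before it, a phase with budget $T$ has expected cost at most $AT$, and*

*(b) if that phase ends without an output, then $\Pr[\mathrm{OPT}>T\mid\text{history}]\ge1/10$.*

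*Then the total expected cost is at most $40A\cdot \mathbb E[\mathrm{OPT}]$, and the number of phases is polynomial.*

*Proof.* Phase $T$ is entered with probability at most $10\Pr[\mathrm{OPT}>T/2]$. For $T>T_0$ this follows from (b). For $T=T_0$ it holds because a strategy for a non-constant function must make some test with probability at least $1/3$. The budgets smaller than $2\,\mathrm{OPT}$ sum to at most $4\,\mathrm{OPT}$, which gives the cost bound. By (b), a phase with $T\ge\sum_i c_i$ is the last. □

### 3.1 Approximation for Bounded-Error Sample-BFE

We combine two known ideas. The first is to test a certificate for the majority assignment, so that any disagreement halves the sample. It comes from exact learning [11, 13], and a similar idea has been used for routing under uncertainty [16]. The second is Aaronson's observation that a single assignment can be verified by testing variables independently, with probabilities given by a fractional certificate [1].

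**Theorem 1.** *Suppose counterfactuals are $\alpha$-approximable, and let $0<\delta\le1/3$. There is a randomized algorithm, running in expected polynomial time, that never errs on the sample, errs with probability at most $\delta$ on each other input, and has expected cost $O(\alpha\log(m/\delta))\cdot\mathrm{RAND}$.*

*Proof.* Given $z$ and $\tau$, we can either find a fractional certificate of cost at most $\alpha\tau$ or conclude that none has cost at most $\tau$. To do so, run the ellipsoid method [10] on the polytope of fractional certificates of cost at most $\tau$. At a point $u\ge0$ within the cost bound, compute an approximate counterfactual using the weights $u$. If its weight is below 1, it gives a violated constraint. Otherwise $\alpha u$ is a fractional certificate, and we stop.

Let $K=\lceil\log(2m/\delta)\rceil$. Phase $T$ repeats the following steps.

1. While some variable has $p_i\ge c_i/(10T)$, test it and update the state.
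2. Apply the above procedure to the current $z$, with $\tau=7.5T$. If it finds no fractional certificate, end the phase.
3. Otherwise let $u$ be the vector found, and perform a *check*: select each $i$ independently with probability $\min(1,3u_i)$, and test the selected variables whose values are not yet known. If all selected variables agree with $z$, cast a vote for $f(z)$.

Votes are kept from one phase to the next. We output a value as soon as it has $K$ votes.

Fix any input $x$. A failed check eliminates at least half of the consistent examples, so at most $\log m+1\le K$ checks fail. Hence there are at most $3K$ checks. If $f(z)\ne f(x)$, then $x$ and $z$ differ on a counterfactual, and the check passes with probability at most $e^{-3}$, whatever the history. Taking a union bound over sets of $K$ checks, the output is wrong with probability at most
$$2^{3K}e^{-3K}\le2^{-K}\le\delta/(2m).$$

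We next verify (a). A test in Step 1 disagrees with the majority with probability at least $c_i/(10T)$. On an example from the sample this can happen at most $\log m$ times. So Step 1 costs at most $10T\log m$ in expectation over the phase. Each check has expected cost at most $22.5\alpha T$. Thus (a) holds with $A=O(\alpha K)$.

For (b), fix an optimal bounded-error strategy. Suppose the phase ends in a state $b$ with $\Pr[\mathrm{OPT}>T\mid b]<1/10$. For each tree in the strategy's support, consider the longest prefix of the path of $z$ that costs at most $T$. Since Step 1 has finished, $x$ disagrees with $z$ on this prefix with probability at most $1/10$. If they agree on it and the tree pays at most $T$ on $x$, then the prefix is the whole path. Therefore the event $E$ that the strategy pays at most $T$ on $z$ has probability at least $4/5$.

Let $v_i$ be the probability that $E$ occurs and variable $i$ is tested on $z$. Then $\sum_i c_iv_i\le T$. Take any $y$ with $f(y)\ne f(z)$. With probability at least $4/5-2/3=2/15$, the event $E$ occurs and the tree is correct on both $y$ and $z$. In that case the path of $z$ tests a variable on which they differ. So $7.5v$ is a fractional certificate of cost at most $7.5T$, and the phase could not have ended.

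Lemma 1 now gives the cost bound. To eliminate errors on the sample, draw all coins in advance, simulate the algorithm on the $m$ examples, and redraw if it errs on any of them. A draw is accepted with probability at least $1/2$. Conditioning on acceptance at most doubles the expected cost and the error probability. □

### 3.2 Approximation for Sample-BFE without a goal value

With one example, Sample-BFE is the problem of finding a cheapest certificate. We show that an approximation algorithm for this case suffices. Like Li et al. [15], we pay for some tests with entropy and choose others by exhaustive search.

**Theorem 2.** *Suppose certificates are $\alpha$-approximable. For every integer $q\ge1$, Sample-BFE has an $O(\alpha+\alpha(\log m)/q)$-approximation with respect to ADAPT, running in time $n^{2^q}$ times a polynomial in the input size.*

*Proof.* Let $\theta=1/(18\alpha)$. In phase $T$, call a variable *cheap* if $c_i\le T/2^q$, and *expensive* otherwise. We use two operations.

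To *settle* a state, repeatedly test a cheap variable with $p_i\ge\theta c_i/T$ until there is none.

To *attempt* a state, compute an approximate certificate $C$ for $z$ under the weights $w_i=p_i+\theta c_i/T$. If $w(C)>1/2$, do nothing. Otherwise test $C$, and output $f(z)$ if all outcomes agree with $z$. In this second case the attempt costs at most $9\alpha T$ and produces an output with probability at least $1/2$. Every output is correct.

A *plan* starts in a settled state and adaptively tests expensive variables of total cost at most $T$, settling after each one. It finishes with an attempt. Its *value* is the probability that it produces an output. A plan tests fewer than $2^q$ expensive variables. Every state it can reach after settling is determined by the sequence of these variables and an example. We can therefore find a plan of maximum value by dynamic programming within the stated time.

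The phase repeatedly settles the state and finds a best plan. It executes the plan if its value is at least $1/8$, and ends otherwise. An execution that makes no new test behaves identically on all consistent examples, and so must produce an output. Thus there are at most $n+1$ executions.

We verify (a). The expected number of executions is at most 8. Apart from settling, each costs at most $(1+9\alpha)T$. For a settling test, put $s=\theta c_i/T$. Then $s\le2^{-q}$ and $s\le p_i\le1/2$, so the outcome has conditional entropy at least $s\log(1/s)\ge qs$. By the chain rule, the expected sum of these entropies is at most $\log m$. Hence settling costs at most $T(\log m)/(q\theta)$ in expectation, and we can take
$$A=80\alpha+18\alpha(\log m)/q.$$

For (b), fix an optimal exact tree and a settled state $b$ with $\Pr[\mathrm{OPT}\le T\mid b]\ge1/2$. It suffices to exhibit a plan of value at least $1/8$.

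The plan walks down the optimal tree from its root. It stops at a leaf, or just before the cost of the path would exceed $T$. At an expensive variable, it tests the variable if necessary, settles, and follows the true outcome. At a cheap variable, it makes no test and follows the current majority value.

Let $X$ count the variables on the resulting path at which $x$ disagrees with the path. Each prediction is made in a settled state, so it is wrong with conditional probability at most $\theta c_i/T$. Thus $\mathbb E[X]\le\theta$. Let $Y$ be the expectation of $X$ given the history at the end of the walk. By Markov's inequality, $\Pr[Y>8\theta]\le1/8$. If $X=0$ and $\mathrm{OPT}\le T$, the walk reaches a leaf. So with probability at least $1/2-\theta-1/8\ge1/4$, it reaches a leaf and $Y\le8\theta$.

This event is determined by the history. When it occurs, each value on the path is wrong with conditional probability at most $8\theta<1/2$, and hence agrees with the final majority assignment $z$. The variables on the path form a certificate for $z$, of weight at most $Y+\theta\le9\theta$. The attempt then finds a certificate of weight at most $9\alpha\theta=1/2$, and succeeds with probability at least $1/2$. This proves (b), and Lemma 1 applies. □

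For Relaxed Sample-BFE, achieving $\varepsilon\log m+O(1)$ for small $\varepsilon$ is NP-hard, even for the OR function. This follows from the usual reduction from set cover [6]. Take the incidence vectors of the elements, together with equally many copies of the all-0's example. The path followed by that example must be a cover, and any cover gives a strategy.

## 4 Hardness of $o(\log m)$ approximation for k-of-n formulas

We use the following randomized, non-uniform form of FPT $\ne$ W[1].

**Clique Hypothesis.** There is no constant $c$ such that, for every fixed $t$, some bounded-error randomized algorithm decides in time $O(N^c)$ whether an $N$-vertex graph has a $t$-clique.

The reduction gives each vertex a sequence of increasingly long secrets. From the current secrets of a $t$-clique, one can read the next secrets of the same vertices at a rapidly decreasing price. Without a clique, a strategy learns only a bounded number of bits per unit cost. The use of hashing to obtain a gap from Clique is related to the protocols of Karthik et al. [14].

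**Theorem 3.** *Under the Clique Hypothesis, neither Sample-BFE nor Bounded-Error Sample-BFE for $k$-of-$n$ formulas with arbitrary costs has a randomized polynomial-time $o(\log m)$-approximation with respect to its adaptive optimum. Here $k$ is part of the input. The result holds even if all examples are positive and $n\le m^6$.*

*Proof.* Fix $t\ge3$ and let $r=\binom t2$. Constants and polylogarithmic factors may depend on $t$. We assume that the input graph is large in terms of $t$.

**Making the graph locally sparse.** Given a graph on $N_0$ vertices, replace each vertex by $N_0$ copies, and let $N=N_0^2$. Join each pair of copies of adjacent vertices independently with probability $\pi$, a power of $1/2$ in $[N^{-1/(4t)},2N^{-1/(4t)}]$. Call the result $G$.

A $t$-clique of $G$ projects to a $t$-clique of the input. Conversely, a $t$-clique of the input can be lifted to $G$ one vertex at a time, except with probability at most $t\exp(-N_0\pi^t)=o(1)$.

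For $j\le N^{1/(8t)}$, the probability that some $j$ vertices span at least $16tj$ edges is at most
$$N^j\left(\frac{ej\pi}{32t}\right)^{16tj}\le N^{-j}.$$
So with probability $1-o(1)$, every nonempty subgraph on at most $N^{1/(8t)}$ vertices has a vertex of degree below $32t$. Assume this from now on.

Call an ordered triple $(v,u,w)$ *linked* if $uw$ is an edge and $\{v,u,w\}$ is an edge or a triangle. Repeatedly removing a vertex of small degree shows that
$$\text{a set of } j\le N^{1/(8t)} \text{ vertices contains at most } 3(32t)^2j \text{ linked triples.}\tag{1}$$

**The instance.** Let $\Delta=3r(32t)^2$. Choose an even constant $\ell_0$ with $2^{-\ell_0/2}\le1/(8\Delta)$, and put
$$\ell_i=2^i\ell_0,\qquad \beta_i=2^{-\ell_i/2},\qquad D=\left\lfloor\frac{\log N}{60\Gamma}\right\rfloor .$$
Here $\Gamma$ is the constant in (4) below, which depends only on $t$. Note that $\beta_{i+1}=\beta_i^2$. Let $L$ be the least index with $\beta_{L-1}\le D^{-2}$. Then $1/\beta_L\le D^8$. Set $k=1/\beta_L$ for the exact problem, and $k=N^4$ for the bounded-error problem.

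A *cell of level $i$* holds a uniformly random string of $\ell_i$ bits, and so has $\beta_i^{-2}$ possible values. All cells are independent. For each vertex $v$ there are the following cells of level $i$:

- a *secret* $s_i(v)$, for $0\le i\le L$;
- a cell $h_{i,v}(u)$ for each vertex $u$, for $i<L$;
- a cell $g_{i,v}(a,a',y,y')$ for all $1\le a<a'\le t$ and $y,y'\in\{0,1\}^{\ell_i}$, for $i<L$.

Let $\sigma$ be a string determined by the cells, and let $P$ be a set of cells of level $i$. To *guard $\sigma$ by $P$* means to create one variable, of cost $\beta_i$, for each assignment of values to $P$ and each position of $\sigma$. The variable is 1 exactly when $P$ has those values and that bit of $\sigma$ is 1. A strategy that knows $P$ can thus read $\sigma$ at cost $\beta_i$ per bit.

The variables of the instance are as follows.

1. Each bit of each $s_0(v)$ is a variable of cost 1.
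2. For $i<L$, each linked triple $(v,u,w)$ and each $a<a'$, the *clue*
$$\big(h_{i,v}(u),\ h_{i,v}(w),\ g_{i,v}(a,a',h_{i,v}(u),h_{i,v}(w))\big)$$
is guarded by $\{s_i(v),s_i(u),s_i(w)\}$.
3. For $i<L$, each $v$ and all $y_1,\dots,y_t\in\{0,1\}^{\ell_i}$, the secret $s_{i+1}(v)$ is guarded by the $r$ cells $g_{i,v}(a,a',y_a,y_{a'})$.
4. For each $v$, the string $1^k$ is guarded by $\{s_L(v)\}$. These variables are the *targets*.

Let $f$ be the $k$-of-$n$ formula on all the variables. The cells induce a distribution $\mu$ on its positive inputs. The sample consists of $m=N$ independent draws from $\mu$. There are at most $N^3\,\mathrm{polylog}\,N<N^4$ non-target variables, and $n\le N^6$. The construction takes time polynomial in $N$, with an exponent independent of $t$.

**If $G$ has a clique.** Let the clique be $v_1,\dots,v_t$, and read its secrets of level 0. Suppose its secrets of level $i$ are known. For each $v$ in the clique and each $a<a'$, read the clue indexed by $(v,v_a,v_{a'})$ and $(a,a')$. This reveals the strings $y_a=h_{i,v}(v_a)$ and all the cells $g_{i,v}(a,a',y_a,y_{a'})$. We can then read $s_{i+1}(v)$. Reaching level $L$ costs at most
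$$t\ell_0+t(3r+2)\sum_{i\ge0}\ell_i\beta_i=O(1).$$

For the exact problem, test the $k$ targets named by the value read for $s_L(v_1)$, at total cost 1. For the bounded-error problem, test one random variable among the $3k$ targets named by the values read for $v_1,v_2,v_3$. Output 1 if all targets tested are 1, and otherwise test everything. A negative input has fewer than $k$ ones. So the first strategy is exact, and the second errs with probability at most $1/3$. In both problems the optimum is $O(1)$.

**If $G$ has no clique.** Call a decision tree *short* if each of its paths costs at most $D$. We first prove the following.

*Claim. Under $\mu$, a short tree finds a target equal to 1 with probability at most $1/30$. It reaches a leaf of probability less than $N^{-1/2}$ with probability at most $1/30$.*

We answer the tree's tests by asking questions about single cells. For a variable of type 1, we reveal the secret it belongs to. For a guarded variable, we *guess* each unknown cell of the guard, by asking whether it has the value named by the variable. A correct guess makes the cell known. We also reveal a cell once the number of guesses on it reaches half its number of possible values. In these two cases the cell is *cracked*. If the whole guard has the named values, we *read* the guarded string by revealing its cells.

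The answers determine the outcome of the test. Given any sequence of answers, the cells remain independent, and each is uniform on its remaining possible values.

At the end of the run, let $S_i$, $R_i$ and $Z_i$ be the numbers of known secrets, distinct clues read, and cracked cells of level $i$. There are at most $rD/\beta_i$ guesses at level $i$. Each is correct with conditional probability at most $2\beta_i^2$. Forcing a cell to be revealed takes $\beta_i^{-2}/2$ guesses. Hence
$$\mathbb E[Z_i]\le4r\beta_iD.\tag{2}$$
A short tree makes at most $D^9$ tests, so $S_i\le3D^9\le N^{1/(8t)}$. A clue is read only when the secrets guarding it are known. By (1), $R_i\le\Delta S_i$.

Say that the table $h_{i,v}$ has a *collision* if two of its known cells are equal. We show that if $s_{i+1}(v)$ is read, then $h_{i,v}$ has a collision or some cell of $g_{i,v}$ is cracked. Suppose neither holds. Then each of the $r$ guarding cells $g_{i,v}(a,a',y_a,y_{a'})$ was revealed by a clue. That clue supplies an edge $uw$ with known values $h_{i,v}(u)=y_a$ and $h_{i,v}(w)=y_{a'}$. Since there is no collision, each $y_a$ is the known value of exactly one vertex. These $t$ vertices are pairwise adjacent, a contradiction.

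At most $2R_i$ cells of the tables $h_{i,v}$ are revealed. Each is uniform when revealed, because these cells are never guessed. At most $2\beta_iR_i$ tables have more than $1/\beta_i$ known cells. Each of the first $1/\beta_i$ cells revealed in a table repeats an earlier value with conditional probability at most $\beta_i$. So the expected number of tables of level $i$ with a collision is at most $4\beta_i\mathbb E[R_i]$. Together with (2), this gives
$$\mathbb E[S_{i+1}]\le \mathbb E[Z_{i+1}]+\mathbb E[Z_i]+4\beta_i\mathbb E[R_i]\le8r\beta_iD+4\Delta\beta_i\mathbb E[S_i].$$
Also $\mathbb E[S_0]\le D+\mathbb E[Z_0]\le2D$. By induction,
$$\mathbb E[S_{i+1}]\le16\Delta\beta_iD\le2D.\tag{3}$$
Finding a target equal to 1 implies $S_L\ge1$. This has probability at most $16\Delta\beta_{L-1}D\le16\Delta/D\le1/30$, which proves the first part of the claim.

For the second part, let $2^{-J}$ be the probability of the sequence of answers obtained. This probability is a product over the cells. A known cell of level $i$ contributes $\ell_i$ to $J$. An unknown one that was guessed $j$ times contributes at most $-\log(1-j\beta_i^2)\le2j\beta_i^2$. Therefore
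$$\mathbb E[J]\le\sum_{i=0}^L\Big(\ell_i\,\mathbb E[S_i+3R_i+Z_i]+2r\beta_iD\Big)\le\Gamma D\tag{4}$$
for a constant $\Gamma$. The last step uses (2), (3), $R_i\le\Delta S_i$, and the convergence of $\sum_{i\ge1}\ell_i\beta_{i-1}$. In particular, $\Gamma$ does not depend on $D$ or $L$. The answers determine the leaf, so the leaf has probability at least $2^{-J}$. Markov's inequality gives $\Pr[J>\frac12\log N]\le1/30$, proving the claim.

**Passing to the sample.** Given a short tree, cut each path at its first node of $\mu$-probability less than $N^{-1/2}$. Mark a leaf of the pruned tree if its probability is less than $N^{-1/2}$, or if its path contains a target equal to 1. By the claim, the marked leaves have total probability at most $2/30$.

The pruned tree has at most $\sqrt N$ internal nodes at each depth, and so at most $M=\sqrt N D^9$ in total. There are at most $(n+3)^{2M+1}=e^{o(N)}$ marked trees of this size. For each, Hoeffding's inequality bounds by $e^{-N/450}$ the probability that the sample frequency of its marked leaves exceeds their probability by $1/30$. Thus, with probability $1-o(1)$, *every short tree finds a target equal to 1 on at most a tenth of the sample.* This applies to any decision tree stopped just before its cost exceeds $D$.

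An exact strategy must find $k$ ones. Within cost $D$ it can test at most $D/\beta_{L-1}<\beta_{L-1}^{-2}=k$ non-target variables. So it pays more than $D$ on at least $9/10$ of the sample.

For the bounded-error problem, let $x^0$ be $x$ with all targets set to 0. Then $f(x^0)=0$, since there are fewer than $k=N^4$ other variables. A tree that finds no target equal to 1 on $x$ gives the same output on $x$ and $x^0$. This has probability at most $2/3$. So the strategy pays more than $D$ with probability at least $9/10-2/3>1/5$.

**Deciding Clique.** Run the supposed approximation algorithm on a random example from the sample. If $G$ has a clique, its expected cost is $o(\log m)=o(D)$, so it pays more than $D$ with probability $o(1)$. Otherwise it pays more than $D$ with probability at least $1/5$. A constant number of runs distinguishes the two cases. The exponent of the total running time is independent of $t$, contradicting the hypothesis. □

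The same proof works with $k=1$ and with $f$ the OR of the targets alone. Hence, if $f$ is allowed to ignore some variables, the lower bound holds for every class listed in Section 2.

## 5 Open Problems

For exact evaluation of $k$-of-$n$ and linear threshold formulas, every factor $\varepsilon\log m+O(1)$ is achievable in polynomial time and, under the Clique Hypothesis, no factor $o(\log m)$ is. We do not know whether the leading constant can also be made arbitrarily small for bounded-error evaluation. The proof of Theorem 2 does not carry over, because the trees of a randomized strategy may use many different expensive variables.

It is also open whether Theorem 3 holds with unit costs, and whether its reduction can be made deterministic.
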